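\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\BR}{\mathbb R}
\newcommand{\BE}{\mathbb E}
\newcommand{\OT}{\mathtt{OT}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}

\title{Sample Complexity of Joint Kernel Entropic Gromov--Wasserstein Optimal Transport Through Power Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the sample complexity theorem of Wu, Zhu, and Shi for joint kernel entropic Gromov--Wasserstein optimal transport (JK-EGW). The theorem bounds the error of the empirical objective by a term of order $n^{-1/2}$ plus a kernel truncation term. Its original proof estimates the derivatives of the dual potentials and then applies covering number bounds and chaining. We use only that the potentials are log-Laplace transforms of at most quadratic growth. On small cubes, such functions are power series with bounded coefficients, so the rate follows from the variance of a sample mean, applied to each monomial. The proof keeps the original hypotheses and lowers the power of the inverse regularization parameter. In a separate extension, we use the same expansion to remove the truncation term.
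\end{abstract}

\section{Introduction}
Multimodal alignment seeks one latent space in which data of different types, such as images and text, can be compared. \citet{wu2026} formulate it as a transport problem, called JK-EGW. Each modality is coupled to a common latent distribution, and observations that a kernel declares similar are penalized for landing far apart. Their main theorem states that the optimal value can be estimated from $n$ samples with error $O(n^{-1/2})$, up to the error of replacing the kernel by its rank-$R$ truncation. The constant is polynomial in the inverse regularization parameter, and the latent distribution may be unbounded.

The objective is not convex. Completing a square turns it into an infimum over a family of entropic optimal transport (EOT) problems, and the difficulty is to control all of them with one sample. The original proof does this by bounding the derivatives of every order of the dual potentials, through the Fa\`a di Bruno formula and tail estimates. It then invokes covering numbers of H\"older balls, bracketing numbers on an unbounded domain, a chaining inequality, and moment bounds for a random tail parameter. This leads to the question of the present paper: does the theorem already follow from a bound on the \emph{size} of the potentials?

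We show that it does. In suitable coordinates the cost is bilinear, so both potentials are logarithms of Laplace transforms of positive measures. Positivity forces such a function, if bounded by $b$ on a cube of radius one, to have a power series with bounded coefficients at scale $1/b$. All potentials are therefore combinations of one fixed list of monomials on small cubes. It remains to add up the standard deviations of their sample means.

Our contributions are the following.
\begin{enumerate}
\item We prove the one-sample and two-sample bounds of \citet{wu2026}, with at most half the original exponent (Theorem~\ref{thm:main}). None of the tools listed above is needed. Apart from elementary inequalities, the only external input is the existence of EOT potentials, which the original proof also uses.
\item We show that the full objective converges at rate $n^{-1/2}$ with no truncation term and no dependence on $R$ (Proposition~\ref{prop:free}). This extension uses a contraction inequality and plays no part in the proof of Theorem~\ref{thm:main}.
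\end{enumerate}

\subsection{Related Works}
\paragraph{Statistical analysis of Gromov--Wasserstein problems.}
\citet{zhang2024} obtain the parametric rate for the Euclidean entropic problem by lifting it to a family of EOT problems, and \citet{wu2026} adapt this to kernels. We keep their truncation and lifting, and reprove both in a few lines. Making the lifted cost bilinear by adjoining a squared norm appears in \citet{houry2026}. The rates of \citet{groppe2024}, and those of \citet{li2026} for general divergences on compact supports, rest on metric entropy. We know of no proof of the JK-EGW theorem other than the original one.

\paragraph{Statistical analysis of entropic optimal transport.}
\citet{genevay2019} place the potentials in a Sobolev ball by estimating their derivatives on a bounded domain. \citet{mena2019} treat unbounded marginals by derivative estimates and chaining. Our Lemma~\ref{lem:potentials} follows their comparison of dual problems, one marginal at a time. \citet{rigollet2025} and \citet{stromme2023} avoid empirical process theory for one fixed bounded cost, the latter by covering the support at the scale of the regularization. Here the costs are unbounded, and the bound must be uniform over them.

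\paragraph{Series expansions.}
Analyticity of log-Laplace transforms is classical \citep{brown1986}. So are the ideas of bounding a class of series term by term \citep[Section~2.13]{vw1996} and of partitioning the sample space \citep{vdv1996}. Our contribution is a quantitative combination of these ideas that replaces both the regularity theory and the entropy calculation.

\subsection{Notation}
We write $\norm\cdot$, $\norm\cdot_1$, and $\norm\cdot_F$ for the Euclidean, $\ell_1$, and Frobenius norms, $Ph$ for $\int h\,dP$, and $\Gamma(\alpha,\beta)$ for the set of couplings of $\alpha$ and $\beta$. For a multi-index $k\in\mathbb N_0^D$, let $|k|=\sum_lk_l$, $k!=\prod_lk_l!$, and $w^k=\prod_lw_l^{k_l}$. The constant in $\lesssim_x$ depends only on $x$, and $a\vee b=\max\{a,b\}$. The second moment of $\beta$ is $s(\beta)=\int\norm z^2d\beta$. A probability measure $\nu$ is $4$-sub-Weibull with parameter $\sigma^2>0$ if $\int e^{\norm z^4/(2\sigma^2)}d\nu\le2$.

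\section{Joint Kernel Gromov--Wasserstein Optimal Transport}\label{sec:setup}

\subsection{Problem formulation}
Let $\mu=\{\mu^i\}_{i=1}^M$ be probability measures on feature spaces $\cX^1,\dots,\cX^M$, let $K$ be a kernel on their disjoint union $\cX$, and let $\nu$ be a probability measure on $\BR^{d_z}$. For $\epsilon>0$, the JK-EGW value is
\begin{equation}\label{eq:objective}
\begin{aligned}
S_\epsilon(\mu,\nu)\coloneqq\inf_{\pi^i\in\Gamma(\mu^i,\nu)}\Bigg\{&\sum_{i,j=1}^M\iint K(x,x')\norm{z-z'}^2\,d\pi^i(x,z)\,d\pi^j(x',z')\\
&+\epsilon\sum_{i=1}^M\KL(\pi^i\,\|\,\mu^i\otimes\nu)\Bigg\}.
\end{aligned}
\end{equation}

\subsection{Finite-rank kernel approximation}
The hypotheses are those of \citet{wu2026}, except that the $\phi_r$ need not be scaled Mercer eigenfunctions.

\begin{assumption}[Kernel and latent distribution]\label{ass}
The measure $\nu$ is $4$-sub-Weibull with parameter $\sigma^2$. The kernel is $K(x,x')=\sum_{r\ge1}\phi_r(x)\phi_r(x')$ with measurable $\phi_r$, and
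\[
\sup_xK(x,x)\le\kappa^2,\qquad\eta_R\coloneqq\sup_x\sum_{r>R}\phi_r(x)^2\to0\quad\text{as }R\to\infty.
\]
\end{assumption}

Let $\Phi_R=(\phi_1,\dots,\phi_R)^\top$, so that $\norm{\Phi_R}\le\kappa$. Let $S_\epsilon^R$ be the value \eqref{eq:objective} for the kernel $\Phi_R(x)^\top\Phi_R(x')$. In this section, $\alpha=\{\alpha^i\}_{i=1}^M$ and $\beta$ are arbitrary marginals with $s(\beta)<\infty$.

\begin{proposition}[Kernel truncation]\label{prop:trunc}
Under Assumption~\ref{ass},
\[
|S_\epsilon(\alpha,\beta)-S_\epsilon^R(\alpha,\beta)|\le2M^2\eta_R\,s(\beta),\qquad|S_\epsilon^R(\alpha,\beta)|\le2M^2\kappa^2s(\beta).
\]
\end{proposition}

\subsection{Variational lifting to entropic optimal transport}
Put $\Psi(z)=(z,\norm z^2)\in\BR^{d_z+1}$ and $m_\alpha=\sum_i\int\Phi_R\,d\alpha^i$. For $C\in\BR^{R\times(d_z+1)}$, define
\[
\OT_C(\alpha^i,\beta)\coloneqq\inf_{\pi\in\Gamma(\alpha^i,\beta)}\left\{-\int\Phi_R(x)^\top C\,\Psi(z)\,d\pi+\epsilon\KL(\pi\,\|\,\alpha^i\otimes\beta)\right\}.
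\]

\begin{proposition}[Bilinear lifting]\label{prop:lift}
If $\kappa=1$ and $s(\beta)\le4$, then
\[
S_\epsilon^R(\alpha,\beta)=\inf_{A\in\BR^{R\times d_z},\ \norm A_F\le2M}\left\{2\norm A_F^2+\sum_{i=1}^M\OT_{[4A,\,-2m_\alpha]}(\alpha^i,\beta)\right\}.
\]
Each block matrix $[4A,\,-2m_\alpha]$ here has Frobenius norm at most $9M$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:setup}.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Sample Complexity}
Let $\hat\mu_n^i$ and $\hat\nu_n$ be the empirical measures of $n$ i.i.d.\ draws from $\mu^i$ and from $\nu$, and write $\hat\mu_n=\{\hat\mu_n^i\}_{i=1}^M$. The $M+1$ samples may depend on one another, so paired observations are allowed.

\begin{theorem}[Full-kernel sample complexity]\label{thm:main}
Under Assumption~\ref{ass}, for all $\epsilon>0$ and $n,R\ge1$,
\begin{align*}
\BE\left|S_\epsilon(\mu,\nu)-S_\epsilon(\hat\mu_n,\hat\nu_n)\right|&\lesssim_{M,R,d_z,\kappa}\epsilon\left(1+\frac\sigma\epsilon\right)^{(R\vee d_z)+2}\frac1{\sqrt n}+\sigma\eta_R,\\
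\BE\left|S_\epsilon(\mu,\nu)-S_\epsilon(\hat\mu_n,\nu)\right|&\lesssim_{M,R,\kappa}\epsilon\left(1+\frac\sigma\epsilon\right)^{R+2}\frac1{\sqrt n}+\sigma\eta_R.
\end{align*}
\end{theorem}

To compare with \citet[Section~3.1]{wu2026}, put $t=\sigma/\epsilon$ and $q=\lceil(R\vee d_z)/2\rceil$. In place of our powers of $1+t$, their two bounds have $1+t+t^{2q+2}+t^{4q+4}$ and $1+t+t^{4q+4}$. Our exponents are at most $2q+2$, and $(1+t)^{2q+2}\lesssim_q1+t^{4q+4}$. Theorem~\ref{thm:main} therefore implies both of their bounds.

The truncation term can also be removed.

\begin{proposition}[Rank-free sample complexity]\label{prop:free}
Under Assumption~\ref{ass}, both expectations in Theorem~\ref{thm:main} are $\lesssim_{M,d_z,\kappa}\epsilon(1+\sigma/\epsilon)^{2d_z+6}\,n^{-1/2}$.
\end{proposition}

\subsection{Proof Sketch}
We state the three lemmas behind Theorem~\ref{thm:main}. The complete proof is in Appendices~\ref{app:main} and~\ref{app:lemmas}, and Proposition~\ref{prop:free} is proved in Appendix~\ref{app:free}.

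Replacing $(K,z,\epsilon)$ by $(K/\kappa^2,\ z/\sqrt\sigma,\ \epsilon/(\kappa^2\sigma))$ divides all values by $\kappa^2\sigma$ and $\eta_R$ by $\kappa^2$. \emph{We therefore assume $\kappa=\sigma=1$ from now on.}

Call $h:\BR^D\to\BR$ a \emph{log-Laplace transform} if $h(u)=\log\int e^{u^\top t}\,d\gamma(t)$ for some positive measure $\gamma$ on $\BR^D$. Let
\[
\cH_D(B)\coloneqq\left\{\text{log-Laplace transforms }h:\ |h(u)|\le B(1+\norm u)^2\text{ for all }u\in\BR^D\right\}.
\]
The EOT potentials belong to such classes, which gives the following comparison.

\begin{lemma}[Changing one marginal]\label{lem:potentials}
Let $\norm C_F\le\lambda\epsilon$. For all probability measures $\alpha,\alpha'$ on $\cX^i$,
\begin{align*}
|\OT_C(\alpha,\nu)-\OT_C(\alpha',\nu)|&\le\epsilon\sup_{h\in\cH_R(1+\lambda^2)}|(\alpha-\alpha')(h\circ\Phi_R)|,\\
|\OT_C(\alpha,\nu)-\OT_C(\alpha,\hat\nu_n)|&\le\epsilon\sup_{h\in\cH_{d_z+1}(1+\lambda)}|(\nu-\hat\nu_n)(h\circ\Psi)|.
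\end{align*}
\end{lemma}

The right-hand sides do not involve $C$, so they pass through the infimum in Proposition~\ref{prop:lift}. The next lemma is the key to estimating them.

\begin{lemma}[Local power series]\label{lem:series}
Let $h$ be a log-Laplace transform with $|h|\le b$ on $a+[-1,1]^D$, where $b\ge1$, and let $N\ge3(D+2b)$. Then
\[
h(a+w/N)=\sum_{k\in\mathbb N_0^D}c_kw^k\quad\text{for }w\in[-1,1]^D,\qquad\text{with all }|c_k|\le b.
\]
\end{lemma}

Only the coefficients depend on $h$. Estimating the sampling error of each monomial separately thus gives a uniform bound, which serves for both marginals.

\begin{lemma}[Uniform sampling error]\label{lem:uniform}
Let $P$ be a probability measure on $\BR^D$ with $\int e^{\norm u}dP\le e^2$, and let $\hat P_n$ be the empirical measure of $n$ i.i.d.\ draws from $P$. For $B\ge1$,
\[
\BE\sup_{h\in\cH_D(B)}|(\hat P_n-P)h|\lesssim_D\frac{B^{1+D/2}}{\sqrt n}.
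\]
\end{lemma}

\section{Conclusion}
The sample complexity of JK-EGW follows from the size of its dual potentials and the fact that they are log-Laplace transforms. Lemma~\ref{lem:uniform} makes no reference to transport, so it is available for other problems that lift to bilinear costs. We have not tried to find the best power of $\sigma/\epsilon$.

\begin{thebibliography}{99}
\bibitem[Brown(1986)]{brown1986}
L.~D. Brown. \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, 1986.

\bibitem[Genevay et~al.(2019)]{genevay2019}
A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi, and G.~Peyr\'e. Sample complexity of Sinkhorn divergences. In \emph{AISTATS}, 2019.

\bibitem[Groppe and Hundrieser(2024)]{groppe2024}
M.~Groppe and S.~Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. \emph{Journal of Machine Learning Research}, 25, 2024.

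\bibitem[Houry et~al.(2026)]{houry2026}
G.~Houry, J.~Feydy, and F.-X. Vialard. Gromov--Wasserstein at scale, beyond squared norms. In \emph{ICML}, 2026. arXiv:2602.06658.

\bibitem[Li and Chen(2026)]{li2026}
P.~Li and X.~Chen. Quantitative stability and sample complexity for regularized Gromov--Wasserstein distance. arXiv:2610.14562, 2026.

\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, 2016. arXiv:1605.00251.

\bibitem[Mena and Niles-Weed(2019)]{mena2019}
G.~Mena and J.~Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. In \emph{NeurIPS}, 2019.

\bibitem[Nutz and Wiesel(2022)]{nutz2022}
M.~Nutz and J.~Wiesel. Entropic optimal transport: convergence of potentials. \emph{Probability Theory and Related Fields}, 184, 2022. arXiv:2104.11720.

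\bibitem[Rigollet and Stromme(2025)]{rigollet2025}
P.~Rigollet and A.~J. Stromme. On the sample complexity of entropic optimal transport. \emph{Annals of Statistics}, 53, 2025.

\bibitem[Stromme(2023)]{stromme2023}
A.~J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.

\bibitem[van~der Vaart(1996)]{vdv1996}
A.~W. van~der Vaart. New Donsker classes. \emph{Annals of Probability}, 24(4):2128--2140, 1996.

\bibitem[van~der Vaart and Wellner(1996)]{vw1996}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Wu et~al.(2026)]{wu2026}
Y.~F. Wu, Y.~Zhu, and N.~Shi. Multimodal alignment through joint kernel entropic Gromov--Wasserstein optimal transport. arXiv:2608.04234, 2026.

\bibitem[Zhang et~al.(2024)]{zhang2024}
Z.~Zhang, Z.~Goldfeld, Y.~Mroueh, and B.~K. Sriperumbudur. Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Annals of Statistics}, 52, 2024.
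\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:setup}

\subsection{Proof of Proposition~\ref{prop:trunc}}
Changing the kernel by at most $\delta$ at every point changes the objective, for any couplings, by at most
\[
M^2\delta\iint\norm{z-z'}^2\,d\beta(z)\,d\beta(z')\le2M^2\delta\,s(\beta).
\]
By Cauchy--Schwarz, the truncated kernel is within $\eta_R$ of $K$. It is also within $\kappa^2$ of the zero kernel, whose value is $0$. \qed

\subsection{Proof of Proposition~\ref{prop:lift}}
Put $V=\sum_i\int\Phi_R(x)z^\top d\pi^i$, so that $\norm V_F\le M\sqrt{s(\beta)}\le2M$. Expanding $\norm{z-z'}^2$ turns the quadratic term into
\[
2\sum_i\int\Phi_R(x)^\top m_\alpha\,\norm z^2\,d\pi^i-2\norm V_F^2.
\]
Substitute $-2\norm V_F^2=\min_{\norm A_F\le2M}\{2\norm A_F^2-4\langle A,V\rangle_F\}$ and exchange the infima over $A$ and over the couplings. Finally, $\norm{m_\alpha}\le M$ gives $\norm{[4A,-2m_\alpha]}_F^2\le68M^2$. \qed

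\section{Proofs for Section~\ref{sec:theory}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
Recall that $\kappa=\sigma=1$. Since $1+y\le e^y$ and $t\norm{\Psi(z)}\le t^2+\frac14\norm{\Psi(z)}^2\le t^2+\frac14+\frac12\norm z^4$, the tail assumption gives
\begin{equation}\label{eq:moments}
\int\norm z^4d\nu\le2,\qquad s(\nu)\le2,\qquad\int e^{t\norm\Psi}d\nu\le e^{1+t^2}\quad(t\ge0).
\end{equation}
Take $\lambda=9M/\epsilon$ in Lemma~\ref{lem:potentials}. Let $\Delta_i$ be its first supremum for the pair $(\mu^i,\hat\mu_n^i)$, and let $\Delta_0$ be its second supremum. By $\norm{\Phi_R}\le1$ and \eqref{eq:moments}, Lemma~\ref{lem:uniform} applies to the laws of $\Phi_R$ under $\mu^i$ and of $\Psi$ under $\nu$. Hence
\[
\BE\Delta_i\lesssim_R\frac{(1+\lambda)^{R+2}}{\sqrt n},\qquad\BE\Delta_0\lesssim_{d_z}\frac{(1+\lambda)^{(d_z+3)/2}}{\sqrt n}.
\]

\paragraph{Sampling the modalities.}
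In Proposition~\ref{prop:lift}, first replace $m_\mu$ by $m_{\hat\mu_n}$. This changes each cost by at most $2\norm{m_\mu-m_{\hat\mu_n}}\norm z^2$. Then replace each marginal $\mu^i$ by $\hat\mu_n^i$, using Lemma~\ref{lem:potentials}. We obtain
\begin{equation}\label{eq:first}
|S_\epsilon^R(\mu,\nu)-S_\epsilon^R(\hat\mu_n,\nu)|\le4M\norm{m_\mu-m_{\hat\mu_n}}+\epsilon\sum_{i=1}^M\Delta_i.
\end{equation}

\paragraph{Sampling the latent distribution.}
We claim that
\begin{equation}\label{eq:second}
|S_\epsilon^R(\hat\mu_n,\nu)-S_\epsilon^R(\hat\mu_n,\hat\nu_n)|\le M\epsilon\Delta_0+6M^2|s(\hat\nu_n)-s(\nu)|.
\end{equation}
If $s(\hat\nu_n)\le4$, Proposition~\ref{prop:lift} and Lemma~\ref{lem:potentials} bound the left side by $M\epsilon\Delta_0$. Otherwise $s(\hat\nu_n)\ge2s(\nu)$, and Proposition~\ref{prop:trunc} bounds it by $2M^2(s(\hat\nu_n)+s(\nu))\le6M^2(s(\hat\nu_n)-s(\nu))$.

\paragraph{Taking expectations.}
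The variance formula for a sample mean gives
\[
\BE\norm{m_\mu-m_{\hat\mu_n}}\le M/\sqrt n,\qquad\BE|s(\hat\nu_n)-s(\nu)|\le\sqrt{2/n}.
\]
These terms are absorbed into the stated bounds because $1\le\epsilon(1+1/\epsilon)$. By Proposition~\ref{prop:trunc} and $\BE s(\hat\nu_n)=s(\nu)\le2$, passing from $S_\epsilon^R$ to $S_\epsilon$ adds at most $8M^2\eta_R$ in expectation. The one-sample bound now follows from \eqref{eq:first}, and the two-sample bound from the sum of \eqref{eq:first} and \eqref{eq:second}. \qed

\section{Proofs of the Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:potentials}}
We use the existence of EOT potentials in the following form \citep[(1.1)--(1.3)]{nutz2022}. Let $P,Q$ be probability measures on Polish spaces, and let $c\ge0$ be continuous and $P\otimes Q$-integrable. Then some coupling of $P$ and $Q$ has density $e^{\theta(u)+\psi(v)-c(u,v)}$ with respect to $P\otimes Q$, where $\theta,\psi$ are real measurable functions.

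Let $\beta\in\{\nu,\hat\nu_n\}$ and $G=C/\epsilon$. Let $P$ be the law of $\Phi_R$ under $\alpha$, which lives on the closed unit ball, and let $Q$ be the law of $\Psi$ under $\beta$. Take $c(u,v)=\lambda\norm v-u^\top Gv$, and put $f=-\theta$ and $g=\lambda\norm\cdot-\psi$. The marginal constraints say that, almost everywhere,
\begin{equation}\label{eq:schrodinger}
g(v)=\log\int e^{u^\top Gv-f(u)}dP(u),\qquad f(u)=\log\int e^{u^\top Gv-g(v)}dQ(v).
\end{equation}
As $u$ is bounded, the first equation shows that $\int e^{-f}dP<\infty$. Shift $f$ and $g$ by opposite constants so that this integral is $1$. Use \eqref{eq:schrodinger} to define $g$, and then $f$, at every point. This alters them only on null sets, so \eqref{eq:schrodinger} now holds everywhere. Since $e^{-f}P$ is a probability measure on the unit ball,
\begin{equation}\label{eq:size}
|g(v)|\le\lambda\norm v,\qquad\text{and hence}\qquad|f(u)|\le\log\int e^{\lambda(1+\norm u)\norm v}dQ(v)<\infty,
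\end{equation}
where the lower bound on $f$ uses Jensen's inequality. Both functions are log-Laplace transforms by \eqref{eq:schrodinger}. Thus $g\in\cH_{d_z+1}(1+\lambda)$, and if $\beta=\nu$, then $f\in\cH_R(1+\lambda^2)$ by \eqref{eq:moments}.

Now let $\beta'\in\{\nu,\hat\nu_n\}$, and suppose that $\alpha'=\alpha$ or $\beta'=\beta$. By \eqref{eq:schrodinger},
\[
\pi_*\coloneqq\exp\left(\Phi_R^\top G\Psi-f\circ\Phi_R-g\circ\Psi\right)\,\alpha'\otimes\beta'
\]
is a probability measure. Its log-density is integrable under every coupling by \eqref{eq:size}, so
\[
\epsilon^{-1}\OT_C(\alpha',\beta')=\inf_{\pi\in\Gamma(\alpha',\beta')}\KL(\pi\,\|\,\pi_*)-\alpha'(f\circ\Phi_R)-\beta'(g\circ\Psi).
\]
The infimum is nonnegative. It is zero when $(\alpha',\beta')=(\alpha,\beta)$, because $\pi_*$ is then a coupling. Subtracting,
\[
\OT_C(\alpha,\beta)-\OT_C(\alpha',\beta')\le\epsilon(\alpha'-\alpha)(f\circ\Phi_R)+\epsilon(\beta'-\beta)(g\circ\Psi),
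\]
and one of the two terms on the right vanishes. Exchanging the roles of $(\alpha,\beta)$ and $(\alpha',\beta')$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:series}}
Let $T$ have law $e^{a^\top t-h(a)}d\gamma(t)$, so that $\BE e^{w^\top T}=e^{h(a+w)-h(a)}$. Then
\[
\BE e^{\norm T_1}\le\sum_{w\in\{-1,1\}^D}\BE e^{w^\top T}\le2^De^{2b}\le e^{N/3},
\]
and Jensen's inequality gives $\BE e^{\norm T_1/N}\le e^{1/3}<3/2$. Call the sum of the absolute values of the coefficients of a power series its \emph{mass}. Mass is subadditive and submultiplicative. The series
\[
F(w)\coloneqq\BE e^{w^\top T/N}-1=\sum_{k\ne0}\frac{\BE[(T/N)^k]}{k!}\,w^k
\]
has mass at most $\BE e^{\norm T_1/N}-1<1/2$. Therefore, on $[-1,1]^D$,
\[
h(a+w/N)-h(a)=\log(1+F(w))=\sum_{r\ge1}\frac{(-1)^{r-1}}rF(w)^r
\]
is a power series with no constant term and with mass at most $\sum_{r\ge1}2^{-r}=1$. Since $|h(a)|\le b$ and $b\ge1$, the claim follows. \qed

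\subsection{Proof of Lemma~\ref{lem:uniform}}
For $j\in\mathbb Z^D$, every $h\in\cH_D(B)$ is bounded on $j+[-2,2]^D$ by $b_j=B(1+\norm j+2\sqrt D)^2$. Let $N_j=\lceil3(D+2b_j)\rceil$, and cut $I_j=j+[0,1)^D$ into $N_j^D$ equal cubes. For each such cube $J$, with center $a_J$, put
\[
e_{J,k}(u)=\mathbf 1_J(u)\bigl(N_j(u-a_J)\bigr)^k,\qquad\text{so that}\qquad|e_{J,k}|\le2^{-|k|}\mathbf 1_J.
\]
These functions do not depend on $h$. By Lemma~\ref{lem:series}, $h=\sum_{J,k}c_{J,k}e_{J,k}$ with $|c_{J,k}|\le b_j$ for $J\subset I_j$. The series is dominated by the integrable function $2^D\sum_jb_j\mathbf 1_{I_j}$, so
\[
\sup_{h\in\cH_D(B)}|(\hat P_n-P)h|\le\sum_jb_j\sum_{J\subset I_j}\sum_k|(\hat P_n-P)e_{J,k}|.
\]
The variance formula gives $\BE|(\hat P_n-P)e_{J,k}|\le2^{-|k|}\sqrt{P(J)/n}$. Summing over $k$, and then over $J$ by Cauchy--Schwarz, we bound the expectation of the right side by
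\[
\frac{2^D}{\sqrt n}\sum_jb_jN_j^{D/2}\sqrt{P(I_j)}\ \lesssim_D\ \frac{B^{1+D/2}}{\sqrt n}\sum_{j\in\mathbb Z^D}(1+\norm j)^{D+2}e^{-\norm j/2}.
\]
Here $P(I_j)\lesssim_De^{-\norm j}$ by Markov's inequality. The last sum is finite and depends only on $D$. \qed

\section{Proof of the Rank-free Extension}\label{app:free}

\subsection{Proof of Proposition~\ref{prop:free}}
Put $D=d_z+1$ and $B=1+\lambda^2$. In Appendix~\ref{app:main}, the only constant that depends on $R$ is the one in the bound on $\BE\Delta_i$. When $\beta=\nu$, the potential $f$ in \eqref{eq:schrodinger} has the form $f(u)=h(U^\top u)$, where
\[
U=G/\lambda,\qquad h(y)=\log\int e^{\lambda y^\top v-g(v)}dQ(v).
\]
Here $\norm U_F\le1$, and $h\in\cH_D(B)$ exactly as in \eqref{eq:size}. We may thus replace $\Delta_i$ by a supremum over such pairs $(h,U)$. It suffices to show, for every probability measure $P$ on the unit ball of $\BR^R$, that
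\begin{equation}\label{eq:free}
\BE\sup_{h,U}\left|(\hat P_n-P)\,h(U^\top\cdot)\right|\lesssim_DB^{D+2}/\sqrt n.
\end{equation}
Indeed, $B^{D+2}\le(1+\lambda)^{2d_z+6}$, and we can then let $R\to\infty$, so that $\eta_R\to0$.

\paragraph{One Lipschitz function.}
Let $\chi:\BR^D\to\BR$ be $L$-Lipschitz. The contraction inequality of \citet{maurer2016} states that, for a bounded set $\mathcal Y\subset(\BR^D)^n$,
\[
\BE\sup_{y\in\mathcal Y}\sum_{\ell=1}^n\xi_\ell\,\chi(y_\ell)\le\sqrt2\,L\;\BE\sup_{y\in\mathcal Y}\sum_{\ell=1}^n\zeta_\ell^\top y_\ell,
\]
where the $\xi_\ell$ and the coordinates of the $\zeta_\ell\in\BR^D$ are independent uniform signs. Let $u_1,\dots,u_n$ be the sample from $P$. We combine this with the symmetrization inequality $\BE\sup_\varphi(\hat P_n-P)\varphi\le\frac2n\BE\sup_\varphi\sum_\ell\xi_\ell\varphi(u_\ell)$ \citep[Section~2.3]{vw1996}, for both $\chi$ and $-\chi$. Since the sampling error vanishes at $U=0$, we obtain
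\begin{equation}\label{eq:contraction}
\BE\sup_{\norm U_F\le1}\left|(\hat P_n-P)\,\chi(U^\top\cdot)\right|\le\frac{4\sqrt2\,L}n\,\BE\Bigl\lVert\sum_\ell u_\ell\zeta_\ell^\top\Bigr\rVert_F\le4L\sqrt{\frac{2D}n}.
\end{equation}

\paragraph{A Lipschitz expansion.}
Let $b=B(1+2\sqrt D)^2$ and $N=\lceil3(D+2b)\rceil$. For each of the $(4N+1)^D$ points $a\in(2N)^{-1}\mathbb Z^D\cap[-1,1]^D$, put
\[
\chi_{a,k}(y)=w^k\prod_{l=1}^D(1-|w_l|)_+,\qquad w=2N(y-a).
\]
This function is $2N(D+|k|)$-Lipschitz, and $\sum_a\chi_{a,0}=1$ on $[-1,1]^D$. On that cube, which contains all the points $U^\top u$, Lemma~\ref{lem:series} gives
\[
h=\sum_{a,k}c_{a,k}\,2^{-|k|}\chi_{a,k},\qquad|c_{a,k}|\le b.
\]
Applying \eqref{eq:contraction} to each term bounds the left side of \eqref{eq:free} by
\[
b\,(4N+1)^D\sum_k2^{-|k|}\,8N(D+|k|)\sqrt{\frac{2D}n}\ \lesssim_D\ \frac{B^{D+2}}{\sqrt n}.
\]
This proves \eqref{eq:free}. \qed

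\end{document}
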